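# A short proof of the collusive regret bound in a pricing duopoly with multinomial logit demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loots and den Boer (2023) show that two firms facing multinomial logit demand can learn to collude with regret $\tilde O(n^{3/4})$ after $n$ periods. They assume that the firms start the collusive policy simultaneously and can recover each other's sales, that the demand parameter lies in a known convex compact set, and that the collusive prices are Lipschitz in this parameter. Under the same assumptions, we give a short, self-contained proof of their regret bound and of the concentration inequality behind it, for every admissible exploration rate. The probabilistic part of the proof is one finite sum over sales histories. We also examine their separate $O(\sqrt t)$ bound against a competitor with a noisy reaction function. We show that it fails under the stated first-moment condition on the noise, and prove it under a second-moment condition, provided that attempts to collude have bounded duration and do not interrupt the competitive phases.

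**KEYWORDS**
algorithmic collusion, demand learning, dynamic pricing, maximum likelihood, Shtarkov sum

## 1 | INTRODUCTION

### 1.1 | Background and motivation

Whether pricing software can learn to charge cartel prices matters to regulators as well as to researchers, and a theorem saying that it can should be easy to verify. Loots and den Boer (2023), henceforth LdB, prove such a theorem for their Collude-or-Compete algorithm. In its collusive mode, each firm estimates demand by maximum likelihood and charges the estimated collusive price, shifted upward when it is too close to the firm's average price so far. Their main result on collusion, Theorem 6, bounds the revenue lost while learning.

The difficulty lies in their Theorem 5, which controls the estimation error although every price depends on earlier estimates. As outlined in their main text, its proof uses Brouwer's invariance of domain theorem to locate the estimator, and then matrix inequalities and Hoeffding bounds to show that the required conditions hold with high probability.

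We show that none of these tools is needed. On every sales history, the dispersion of prices makes the likelihood fall off rapidly around its maximizer. A history with a poor estimate is therefore far less likely under the true parameter than under its own estimate. But the maximized likelihoods of all $3^n$ histories add up to only $O(n^4)$, so poor estimates are rare.

### 1.2 | Related literature

The collusive policy builds on the controlled variance pricing of den Boer and Zwart (2014). Our verification of its dispersion property is their argument, based on the updating formula of Welford (1962).

The sum of maximized likelihoods is due to Shtarkov (1987), and bounding it by rounding the parameter is the two-part coding idea of Rissanen (1978). Grünwald and Mehta (2019) relate this sum to excess risk. Chardon et al. (2026) use the fact that it equals the mean of the maximized likelihood ratio, together with the inequalities of Jensen and Markov, for logistic regression with a fixed design. We take the same steps with adaptively chosen prices, and apply them to the estimation error.

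For adaptive designs, the closest work is Lee et al. (2024, Theorems 3.1 and 3.2). They bound the likelihood ratio at the constrained maximizer and convert this bound into an ellipsoid by curvature; see also Clerico et al. (2025) and Kirschner et al. (2025). We know of no second published proof of LdB's theorems, and the shortest one that we can assemble from existing results combines Lee et al.'s bound with our Lemmas 1 and 2. Their bound rests on a mixture martingale, Ville's inequality, the Donsker–Varadhan formula, and a volume comparison. These deliver a guarantee that is uniform in time, which is not needed here, and we replace all four by a finite sum.

Our analysis of the competitive mode uses the standard mean square recursion for the Kiefer–Wolfowitz method, as in Broadie et al. (2011) and Hong et al. (2020).

### 1.3 | Contributions and insights

First, we prove Theorems 5 and 6 of LdB in full, under their assumptions and without using any of their lemmas. The individual ideas are known. Our contribution is to reduce both theorems to one exponential moment bound with an elementary proof. Along the way we obtain uniqueness of the estimator, remove the restriction to small deviations in Theorem 5, and make the logarithmic factor in Theorem 6 explicit.

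Second, we consider LdB's other performance result, Theorem 7, which concerns a competitive opponent. We cannot reprove it as stated, because it admits a counterexample with regret at least of order $t^{3/4}$. We recover its conclusion under a second-moment condition on the opponent's noise and an explicit form of LdB's assumption that a noncolluding opponent is detected. The results on collusion do not depend on this part.

### 1.4 | Organization of the paper

Section 2 specifies the model and the collusive policy. Subsection 3.1 states the results on collusion, Subsection 3.2 those on competition, and Section 4 concludes. The proofs appear in the Supporting Information below, where Section EC.1 is the entire proof of the main result.

## 2 | COLLUSION IN A DYNAMIC PRICING DUOPOLY

### 2.1 | Dynamic model

In each period the firms post prices $\mathbf p=(p_1,p_2)$, and a customer buys from firm $j\in\{1,2\}$ with probability

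$$
\lambda_j(\mathbf p;\theta):=\frac{e^{a_j-b_jp_j}}{1+e^{a_1-b_1p_1}+e^{a_2-b_2p_2}},\qquad \theta=(a_1,b_1,a_2,b_2).
$$

With probability $\lambda_0:=1-\lambda_1-\lambda_2$ nothing is sold. Firm $j$ has expected revenue $r_j(\mathbf p;\theta):=p_j\lambda_j(\mathbf p;\theta)$. The true parameter $\theta^*$ belongs to a known convex compact set $\Xi\subset(\mathbb R\times(0,\infty))^2$. The collusive prices are given by a Lipschitz map $\psi:\Xi\to[0,\infty)^2$.

We work in the setting of LdB's Subsection 4.1. From a synchronization time $\tau$ onward, both firms follow the policy below and know the sales of both firms. LdB obtain the rival's sales by a decoding mechanism whose validity they assume.

The policy discards all data from before $\tau$. We therefore condition on the history up to $\tau$ and restart the clock, so that our period $n$ is their period $\tau+n$.

### 2.2 | Collusive policy

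Fix $\kappa_0\in(-1,0)$, $\kappa_1\in(0,1)$, and initial prices $p_j(1)>0$. Set $p_j(2):=\kappa_1p_j(1)$ and $c_j:=2^{-2-\kappa_0}(1-\kappa_1)^2p_j(1)^2$.

Let $x_s\in\{0,1,2\}$ be the outcome of period $s$, and let $d_j(s):=\mathbb 1\{x_s=j\}$. The likelihood of the history $x=(x_1,\dots,x_n)$ is

$$
L_n(\theta;x):=\prod_{s=1}^n\lambda_{x_s}(\mathbf p(s);\theta).
$$

For $n\ge2$, let $\hat\theta_n=\hat\theta_n(x)$ maximize $L_n(\cdot\,;x)$ over $\Xi$. A maximizer exists by compactness. We break ties by any fixed rule, and Lemma 2 will show that none occur.

Write $\bar p_j(n)$ for the average of $p_j(1),\dots,p_j(n)$. For $n\ge3$, firm $j$ charges

$$
p_j(n):=\psi_j(\hat\theta_{n-1})+2\mu_j(n)\,\mathbb 1\big\{|\psi_j(\hat\theta_{n-1})-\bar p_j(n-1)|<\mu_j(n)\big\},\tag{1}
$$

where

$$
\mu_j(n):=\sqrt{c_j\big(n^{1+\kappa_0}-(n-1)^{1+\kappa_0}\big)\frac{n}{n-1}}.
$$

The pair $\mathbf p(s)$ is a function of $x_1,\dots,x_{s-1}$ alone. Hence $L_n(\theta;x)$ is the probability of the history $x$ when the true parameter is $\theta$. In particular,

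$$
\sum_{x\in\{0,1,2\}^n}L_n(\theta;x)=1\qquad\text{for every }\theta\in\Xi.\tag{2}
$$

## 3 | POLICY PERFORMANCE

### 3.1 | Policy performance against a collusive opponent

All statements in this subsection concern the setting of Section 2. Their constants depend only on $\Xi$, $\psi$, $\kappa_0$, $\kappa_1$, and the initial prices, and not on $n$, $\tau$, or $\theta^*$. The regret of firm $j$ is

$$
R_j^{\rm col}(n):=\sum_{s=1}^n\big(r_j(\psi(\theta^*);\theta^*)-d_j(s)p_j(s)\big).
$$

We begin with two deterministic facts. The first is that the perturbations are small but keep the prices dispersed.

**Lemma 1.** *On every history and for each $j$,*

$$
|p_j(n)-\psi_j(\hat\theta_{n-1})|\le\sqrt{8c_j}\,n^{\kappa_0/2}\qquad(n\ge3),
$$

$$
Q_j(n):=\sum_{s=1}^n\big(p_j(s)-\bar p_j(n)\big)^2\ge c_jn^{1+\kappa_0}\qquad(n\ge2).
$$

The second is that dispersed prices produce a sharply peaked likelihood.

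**Lemma 2.** *There is a constant $\gamma>0$ such that, for all $n\ge2$, all histories $x$, and all $\theta\in\Xi$,*

$$
L_n(\theta;x)\exp\big(\gamma n^{1+\kappa_0}\|\hat\theta_n-\theta\|^2\big)\le L_n(\hat\theta_n;x).\tag{3}
$$

*In particular, the maximizer is unique.*

Summing (3) over all histories gives our estimation bound. With $n=t-\tau$, its second part is Theorem 5 of LdB, now valid for every $y>0$.

**Theorem 1.** *There is a constant $K$ such that, for all $n\ge2$,*

$$
\mathbb E\exp\big(\gamma n^{1+\kappa_0}\|\hat\theta_n-\theta^*\|^2\big)\le Kn^4.\tag{4}
$$

*Consequently, with $K_1:=K^{1/4}$ and $K_2:=\gamma/4$, for all $y>0$,*

$$
\mathbb P\big(\|\hat\theta_n-\theta^*\|<y\big)\ge1-K_1n\exp\big(-K_2y^2n^{1+\kappa_0}\big).\tag{5}
$$

To prove (4), we round $\hat\theta_n$ to one of $O(n^4)$ fixed points. This changes the likelihood by at most a constant factor, and by (2) each fixed point contributes total mass one.

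The main result contains Theorem 6 of LdB.

**Theorem 2.** *There is a constant $C$ such that, for each $j$ and all $n\ge2$,*

$$
\big|\mathbb E[R_j^{\rm col}(n)]\big|\le C\big(n^{1+\kappa_0/2}+n^{1/2-\kappa_0/2}\sqrt{\ln n}\big).
$$

*For $\kappa_0=-1/2$ this is $O(n^{3/4}\sqrt{\ln n})$. Moreover, $\mathbf p(n)\to\psi(\theta^*)$ almost surely.*

The first term is the cost of the perturbations. The second is the cost of the estimation errors, which we obtain from (4) by Jensen's inequality.

### 3.2 | Policy performance against a competitive opponent

Now suppose that firm 1 runs Collude-or-Compete from time zero against a different algorithm. It alternates between calls to the collusive policy and batches of competitive cycles, the $m$th batch having $mK_\gamma$ cycles. A call ends after two periods unless the rival's two prices have ratio $\kappa_1$. The synchronization routine, which can interrupt a batch, is triggered only after such ratios have been observed.

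In cycle $n$ the firm charges $z_n+\beta_n$ and then $z_n-\beta_n$, where $\beta_n:=K_\beta n^{-1/4}$. Let $G_n$ be the first realized revenue minus the second, divided by $\beta_n$. Then $z_{n+1}$ is the projection of $z_n+K_\alpha G_n/n$ onto $[\beta_{n+1},p_{\max}-\beta_{n+1}]$. Here $K_\alpha>0$, $K_\beta\in(0,p_{\max}/2)$, $K_\gamma\in\mathbb N$, and $z_1\in[\beta_1,p_{\max}-\beta_1]$ are inputs. The ceiling $p_{\max}$ is the supremum of firm 1's best responses over all rival prices and all $\theta\in\Xi$.

The rival charges $p_2(s)=\phi(p_1(s))+\varepsilon_s$, where $\phi\ge0$ is twice continuously differentiable and $\varepsilon_s$ is determined by the rival's past observations. Put

$$
f(p):=r_1((p,\phi(p));\theta^*),\qquad \xi_s:=r_1(\mathbf p(s);\theta^*)-f(p_1(s)).
$$

As in LdB, $f$ has a unique maximizer $p^*<p_{\max}$, and

$$
|f'(p)|\ge K_0|p-p^*|\ \text{ on }[0,p_{\max}],\qquad K_\alpha>\frac{\sqrt2-1}{2K_0},\tag{6}
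$$

for some $K_0>0$. LdB also assume that a noncolluding rival is detected in finitely many periods. We take this to mean that the collusive calls have uniformly bounded length and that no batch is interrupted. The regret is $R^{\rm comp}(t):=\sum_{s\le t}(f(p^*)-d_1(s)p_1(s))$.

Theorem 7 of LdB asserts that $\mathbb E[R^{\rm comp}(t)]=O(\sqrt t)$ if $\mathbb E|\xi_s|=O(s^{-1/2})$ and $\mathbb E\xi_s^2$ is bounded. We prove the conclusion under a stronger hypothesis.

**Proposition 1.** *Under the assumptions of this subsection, if $\mathbb E\xi_s^2=O(1/s)$, then $\mathbb E[R^{\rm comp}(t)]=O(\sqrt t)$.*

The original hypothesis is not sufficient.

**Proposition 2.** *For every $\theta^*\in\Xi$ there is a constant reaction function $\phi$ that satisfies LdB's conditions for some $K_0>0$ and has the following property. For any inputs of the algorithm, there are disturbances such that every collusive call ends after two periods, $\mathbb E|\varepsilon_s|\to0$, the $\xi_s$ are uniformly bounded, and $\mathbb E|\xi_s|=O(s^{-1/2})$, while*

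$$
\liminf_{t\to\infty}t^{-3/4}\,\mathbb E[R^{\rm comp}(t)]>0.
$$

In the example, the rival raises her price by $n^{-1/4}$ in the first period of cycle $n$, but only on an event of probability about $n^{-1/4}$. On that event, firm 1's gradient estimate has a bias of constant size.

## 4 | DISCUSSION

**Contributions.** The collusive guarantee follows from the curvature bound (3) and the identity (2). Adaptivity of the prices causes no extra work, because (3) holds history by history and (2) holds whatever the dependence of prices on past sales. The argument needs no separate treatment of parameters on the boundary of $\Xi$.

**The role of demand information.** Like the results they reprove, Theorems 1 and 2 assume that both firms know the full sales history. They do not settle LdB's conjecture that this history can always be decoded from prices.

**Extensions.** The factor $\sqrt{\ln n}$ comes from the size of the rounding grid. We do not know whether it can be removed for this policy.

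## SUPPORTING INFORMATION

The letters $c$ and $C$ denote positive constants that may change from line to line.

### EC.1 | Proofs for Subsection 3.1

**Proof of Lemma 1.** Since $(n-1)^{1+\kappa_0}\ge(n-1)n^{\kappa_0}$, we have $\mu_j(n)^2\le2c_jn^{\kappa_0}$. The first claim now follows from (1).

The choice of $c_j$ gives $Q_j(2)=c_j2^{1+\kappa_0}$. For $n\ge3$, both cases of (1) give $|p_j(n)-\bar p_j(n-1)|\ge\mu_j(n)$. Hence

$$
Q_j(n)-Q_j(n-1)=\frac{n-1}{n}\big(p_j(n)-\bar p_j(n-1)\big)^2\ge c_j\big(n^{1+\kappa_0}-(n-1)^{1+\kappa_0}\big),
$$

and the second claim follows by summation. ∎

By Lemma 1 and the boundedness of $\psi$ on $\Xi$, all prices and all values $\psi_j(\theta)$ lie in a fixed interval $[0,B]$. On the convex compact set $[0,B]^2\times\Xi$, the functions $\lambda_i$ are smooth and positive. So there are constants $\eta,M>0$ such that, on this set, $\lambda_i\ge\eta$ and the functions $\ln\lambda_i$ and $r_j$ are $M$-Lipschitz.

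**Proof of Lemma 2.** Write $\theta-\hat\theta_n=(u_1,v_1,u_2,v_2)$. Put $w_0(s):=0$ and $w_j(s):=u_j-v_jp_j(s)$. For $h\in[0,1]$, let

$$
g(h):=\ln L_n\big(\hat\theta_n+h(\theta-\hat\theta_n);x\big).
$$

The $s$th summand of $g$ is an affine function of $h$ minus a term of the form $\ln\sum_ie^{A_i+hw_i(s)}$. The second derivative of this last term is the variance of $w_i(s)$ when $i$ is drawn with the corresponding choice probabilities $\lambda_i$. The segment lies in $\Xi$, so

$$
-g''(h)=\sum_{s=1}^n\sum_{0\le i<k\le2}\lambda_i\lambda_k\big(w_i(s)-w_k(s)\big)^2\ge\eta^2\sum_{j=1}^2\sum_{s=1}^nw_j(s)^2.
$$

By Lemma 1, $n\ge n^{1+\kappa_0}$, and the inequality $u_j^2\le2(u_j-v_j\bar p_j(n))^2+2B^2v_j^2$,

$$
\sum_{s=1}^nw_j(s)^2=n\big(u_j-v_j\bar p_j(n)\big)^2+v_j^2Q_j(n)\ge\min\Big\{\frac12,\frac{c_j}{1+2B^2}\Big\}\,n^{1+\kappa_0}(u_j^2+v_j^2).
$$

Thus $g''\le-2\gamma n^{1+\kappa_0}\|\hat\theta_n-\theta\|^2$ for a constant $\gamma>0$. Since $g$ is maximal on $[0,1]$ at $0$, we have $g'(0)\le0$. Taylor's formula gives $g(1)\le g(0)-\gamma n^{1+\kappa_0}\|\hat\theta_n-\theta\|^2$, which is (3). ∎

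**Proof of Theorem 1.** Divide $\mathbb R^4$ into cubes of diameter $1/n$, and choose one point of $\Xi$ in each cube that meets $\Xi$. The resulting set $\Xi_n$ has at most $Cn^4$ points and does not depend on the history.

For a given history, moving $\hat\theta_n$ to the nearest point of $\Xi_n$ changes each of the $n$ summands of $\ln L_n$ by at most $M/n$. Therefore $L_n(\hat\theta_n;x)\le e^M\sum_{\theta\in\Xi_n}L_n(\theta;x)$. Using (3), then this inequality, and then (2), we find

$$
\begin{aligned}
\mathbb E\,e^{\gamma n^{1+\kappa_0}\|\hat\theta_n-\theta^*\|^2}
&=\sum_xL_n(\theta^*;x)\,e^{\gamma n^{1+\kappa_0}\|\hat\theta_n(x)-\theta^*\|^2}\\
&\le\sum_xL_n(\hat\theta_n(x);x)\\
&\le e^M\sum_{\theta\in\Xi_n}\sum_xL_n(\theta;x)=e^M|\Xi_n|\le Kn^4.
\end{aligned}
$$

This proves (4). Markov's inequality gives $\mathbb P(\|\hat\theta_n-\theta^*\|\ge y)\le Kn^4e^{-\gamma y^2n^{1+\kappa_0}}$. A probability is at most its own fourth root, so (5) follows. ∎

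**Proof of Theorem 2.** By (4) and Jensen's inequality, for $n\ge2$,

$$
\gamma n^{1+\kappa_0}\big(\mathbb E\|\hat\theta_n-\theta^*\|\big)^2\le\ln(Kn^4)\le C\ln n.
$$

By Lemma 1 and the Lipschitz continuity of $\psi$, for $s\ge3$,

$$
\|\mathbf p(s)-\psi(\theta^*)\|\le C\big(s^{\kappa_0/2}+\|\hat\theta_{s-1}-\theta^*\|\big).\tag{EC.1}
$$

Since $\mathbb E[d_j(s)p_j(s)]=\mathbb E[r_j(\mathbf p(s);\theta^*)]$, we obtain

$$
\big|\mathbb E[R_j^{\rm col}(n)]\big|\le M\sum_{s=1}^n\mathbb E\|\mathbf p(s)-\psi(\theta^*)\|\le C+C\sum_{s=3}^n\Big(s^{\kappa_0/2}+(s-1)^{-(1+\kappa_0)/2}\sqrt{\ln n}\Big).
$$

Both exponents lie in $(-1/2,0)$, so comparison with an integral gives the regret bound.

Finally, the exceptional probabilities in (5) are summable for every $y>0$. The Borel–Cantelli lemma gives $\hat\theta_n\to\theta^*$ almost surely, and (EC.1) then gives $\mathbf p(n)\to\psi(\theta^*)$. ∎

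### EC.2 | Proofs for Subsection 3.2

We first record some facts used in both proofs. Since $f(0)=0$, we have $p^*>0$. By (6), $f'$ has no zero in $[0,p_{\max}]$ other than the maximizer $p^*$. Hence, on this interval,

$$
(p-p^*)f'(p)\le-K_0(p-p^*)^2,\qquad \tfrac{K_0}{2}(p-p^*)^2\le f(p^*)-f(p)\le C(p-p^*)^2.\tag{EC.2}
$$

The expected revenue in period $s$, given the past, is $f(p_1(s))+\xi_s$. Thus

$$
\mathbb E[R^{\rm comp}(t)]=\sum_{s\le t}\mathbb E\big[f(p^*)-f(p_1(s))\big]-\sum_{s\le t}\mathbb E\xi_s,\tag{EC.3}
$$

and in both propositions the last sum is $O(\sqrt t)$ in absolute value.

Let $s_n$ be the first period of cycle $n$, so that $n\le s_n\le Cn$, and let $\mathcal H_n$ be the history before that period. Put $e_n:=z_n-p^*$ and $\zeta_n:=\xi_{s_n}-\xi_{s_n+1}$. Taylor's formula gives

$$
\mathbb E[G_n\mid\mathcal H_n]=2f'(z_n)+O(\beta_n)+\mathbb E[\zeta_n\mid\mathcal H_n]/\beta_n.\tag{EC.4}
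$$

Any fixed $y\in(0,p_{\max})$ lies in the projection interval for large $n$. Since $|G_n|\le p_{\max}/\beta_n$, for such $n$,

$$
(z_{n+1}-y)^2\le(z_n-y)^2+\frac{2K_\alpha}{n}(z_n-y)G_n+Cn^{-3/2}.\tag{EC.5}
$$

**Proof of Proposition 1.** Take $y=p^*$ in (EC.5), and use (EC.4) and (EC.2). For large $n$,

$$
\mathbb Ee_{n+1}^2\le\Big(1-\frac{4K_0K_\alpha}{n}\Big)\mathbb Ee_n^2+\frac Cn\,\mathbb E\big[|e_n|(\beta_n+|\zeta_n|/\beta_n)\big]+Cn^{-3/2}.
$$

By (6), $4K_0K_\alpha>4/5$. The inequality $|ab|\le\delta a^2+b^2/(4\delta)$ with small $\delta$ therefore gives

$$
\mathbb Ee_{n+1}^2\le\Big(1-\frac4{5n}\Big)\mathbb Ee_n^2+Cn^{-3/2}+Cn^{-1/2}\,\mathbb E\zeta_n^2.
$$

Multiply by $n^{3/4}$, and note that $n^{3/4}(1-\frac4{5n})\le(n-1)^{3/4}-\frac1{40}n^{-1/4}$ for large $n$. Telescoping yields

$$
\sum_{n\le N}n^{-1/4}\,\mathbb Ee_n^2\le CN^{1/4}+C\,\mathbb E\sum_{n\le N}n^{1/4}\zeta_n^2\le CN^{1/4}+C\sum_{s\le CN}s^{1/4}\,\mathbb E\xi_s^2\le CN^{1/4}.
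$$

Hence $\sum_{n\le N}\mathbb Ee_n^2=O(\sqrt N)$.

By (EC.2), the cycles contribute at most $C\sum_{n\le t}(\mathbb Ee_n^2+\beta_n^2)=O(\sqrt t)$ to the first sum in (EC.3). The batch lengths grow linearly, so only $O(\sqrt t)$ periods up to $t$ belong to collusive calls. Each of these contributes at most $f(p^*)$. ∎

**Proof of Proposition 2.** *The reaction function.* Write $\theta^*=(a_1,b_1,a_2,b_2)$. Choose $q>0$ with $q/(q+1)>\kappa_1$ and $a_2-b_2q\le0$, and let $\phi\equiv q$. For $p>0$,

$$
(\ln f)''(p)=-p^{-2}-b_1^2\lambda_1(1-\lambda_1)<0.
$$

So $f$ is strictly log-concave, as LdB's condition (F1) requires. It vanishes at zero and at infinity, and thus has a unique maximizer $p^*$, with $f''(p^*)<0$. Together with $f'(0)>0$, this gives the first inequality in (6) for some $K_0>0$.

The maximizer solves $b_1p(1-\lambda_1)=1$. The left side is strictly increasing in $p$ and strictly decreasing in $q$. The best response therefore increases strictly with $q$, and $p^*<p_{\max}$.

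*The disturbances.* We shall keep $\varepsilon_s\in[0,1]$. Consecutive rival prices then never have ratio $\kappa_1$, so every collusive call ends after two periods and no batch is interrupted. The times $s_n$ are deterministic and satisfy $2n+1\le s_n\le4n$. In every period, the rival sells with conditional probability in $[\rho,1/2]$, for some $\rho>0$.

Let $S_m$ be the event that the rival sells in each of the first $m$ periods, with $S_0$ the sure event. Let $m_n$ be the least $m$ with $\mathbb P(S_m)\le n^{-1/4}$, and put $A_n:=S_{m_n}$. Define

$$
\varepsilon_{s_n}:=n^{-1/4}\,\mathbb 1_{A_n},\qquad \varepsilon_s:=0\ \text{ in all other periods}.
$$

Since $\mathbb P(S_m)\le2^{-m}$, we have $m_n\le\lceil\frac14\log_2n\rceil<s_n$. The definition is thus a valid recursion, and $\varepsilon_s$ depends only on the rival's past sales. The events $A_n$ decrease, and minimality of $m_n$ gives

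$$
\rho n^{-1/4}\le\mathbb P(A_n)\le n^{-1/4}.
$$

On $[0,p_{\max}]\times[q,q+1]$, the derivative $\partial r_1/\partial p_2=b_2p_1\lambda_1\lambda_2$ lies between $cp_1$ and $C$. Hence

$$
cz_nn^{-1/4}\,\mathbb 1_{A_n}\le\xi_{s_n}\le Cn^{-1/4}\,\mathbb 1_{A_n},
$$

and $\xi_s=0$ in all other periods. The stated conditions on $\varepsilon_s$ and $\xi_s$ follow.

*The regret.* By (EC.4), $g_n:=\mathbb E[G_n\mid\mathcal H_n]$ is uniformly bounded. Since $|f'(z_n)|\le C|e_n|$, on $A_n$ we also have $g_n\ge cp^*-C(|e_n|+\beta_n)$. Fix $y\in(p^*,p_{\max})$. On $A_n$,

$$
(z_n-y)g_n=e_ng_n-(y-p^*)g_n\le-c+C(|e_n|+\beta_n).
$$

Insert this in (EC.5) and use $|e_n|\le\delta+e_n^2/(4\delta)$ with small $\delta$. We obtain constants $k_1,k_2>0$ such that, on $A_n$ and for large $n$,

$$
\mathbb E\big[(z_{n+1}-y)^2\mid\mathcal H_n\big]\le(z_n-y)^2+\frac{k_2e_n^2-k_1}{n}.\tag{EC.6}
$$

Choose an integer $D$ with $k_1\ln D\ge p_{\max}^2+1$. For large $N$, the event $A:=A_{DN}$ is determined before cycle $N$, and $A\subset A_n$ for $n<DN$. Multiply (EC.6) by $\mathbb 1_A$, take expectations, and sum over $N\le n<DN$. This gives

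$$
-p_{\max}^2\,\mathbb P(A)\le\frac{k_2}{N}\sum_{n<DN}\mathbb Ee_n^2-k_1(\ln D)\,\mathbb P(A).
$$

It follows that $\sum_{n<DN}\mathbb Ee_n^2\ge N\,\mathbb P(A)/k_2\ge cN^{3/4}$.

Every term of the first sum in (EC.3) is nonnegative. By (EC.2), the two periods of cycle $n$ together contribute at least $K_0\,\mathbb Ee_n^2$. With $N=\lfloor t/(5D)\rfloor$, all cycles $n<DN$ are complete by time $t$. Therefore $\mathbb E[R^{\rm comp}(t)]\ge ct^{3/4}-C\sqrt t$ for all large $t$. ∎
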